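# Simulation-Based Inference That Is Valid Under Every Bandit Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm chooses its own sample sizes, so the Wald interval for an arm mean can lose its coverage. *Simulation with optimism* (Cho, Bibaut and Kallus, 2025) obtains critical values by rerunning the algorithm in a fitted environment, but its validity is known only for a few designs. We determine what happens beyond them. Under Thompson sampling the method is asymptotically valid, although at ties its confidence set exceeds the Wald length by an unbounded factor. Under general designs it is invalid, as is every black-box calibration rule that tries subexponentially many simulators in the number of arms. We then give a use of simulation that is always valid. **Forecast intervals** use a small share of the rewards to predict the design's sample sizes, and apply an ordinary i.i.d. interval at the predicted sizes. They have finite-sample coverage under every design, even if the simulator is wrong. Under a strengthened stability condition, their length is asymptotically within any prescribed factor $1+\varepsilon$ of the Wald length. This covers UCB at all gaps and Thompson sampling away from ties. For Thompson sampling the length is of Wald order uniformly over the gaps, including ties.

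## 1 Introduction

Experiments run with bandit algorithms usually end with a confidence interval for an arm mean or a treatment effect. The analyst then faces a choice. Wald intervals are short, but their justification is asymptotic and depends on the algorithm. Confidence sequences are valid under every algorithm, but are wider. Since the algorithm is a program that can be rerun, it is natural to ask:

> *Can simulation give intervals that are valid under every bandit design, including Thompson sampling? Can it do so at the length of the Wald interval?*

### 1.1 Motivating Inference Problem

There are $K$ arms. Arm $a$ has a stream $X_{a,1},X_{a,2},\dots$ of i.i.d. rewards with mean $\mu_a$ and variance $\sigma_a^2>0$, and the streams are independent. In each of $T$ rounds a *design* selects an arm using the past and its own randomness. The $j$-th pull of arm $a$ reveals $X_{a,j}$. This is equivalent to the usual bandit model (Lattimore and Szepesvári, 2020, Section 4.6). We write $N_a$ for the final pull count and $\hat\mu_a$ for the sample mean.

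Two designs serve as running examples, and both begin by pulling every arm once. Suppose arm $a$ currently has $j$ pulls with mean $\bar X_{a,j}$. *Thompson sampling* pulls the arm with the largest of the independent draws $\mathcal N(\bar X_{a,j},1/j)$. *UCB* pulls the arm with the largest index $\bar X_{a,j}+\sqrt{2\log T/j}$.

To test $\mu_1=\theta$, simulation with optimism reruns the design on Gaussian arms whose variances are the sample variances. Arm 1 is given mean $\theta$, and each other arm is given mean $\hat\mu_a+b(N_a)$. We allow any bonus with $b(n)\to0$ and $\sqrt n\,b(n)\to\infty$. The *central interval* of a simulator runs from the $\alpha/2$ to the $1-\alpha/2$ quantile of the simulated sample mean of arm 1. The test rejects if $\hat\mu_1$ lies outside it. We ignore Monte Carlo error in these quantiles.

Cho et al. (2025) prove asymptotic validity for a short list of designs that includes explore-then-commit and UCB. Their analysis leaves open unclipped Thompson sampling and general designs.

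### 1.2 General Inference Objective

Our target is a contrast $\theta=\sum_{a\in\mathcal S}v_a\mu_a$, where $\mathcal S$ is a fixed set of *target arms* and each $v_a\neq0$. Define
$$
s(k)^2=\sum_{a\in\mathcal S}\frac{v_a^2\sigma_a^2}{k_a},\qquad W_T=2z_{1-\alpha/2}\,s(N).
$$
Thus $W_T$ is the length of the Wald interval that uses all the data and the true variances. We seek an interval with coverage $1-\alpha$ for every design and every $T$, whose length is close to $W_T$ for well-behaved designs.

In asymptotic statements $K$ is fixed and $T\to\infty$, possibly along a subsequence. Unless stated otherwise, the design and the reward distributions may change with $T$, provided the means and sub-Gaussian variance proxies remain bounded.

### 1.3 Contributions

1. **Finite-sample validity for every design.** Forecast intervals turn any fixed-sample interval into one that is valid under adaptive sampling. They use $O(K^3\log^3T)$ black-box runs of the design (Theorem 1).
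2. **Wald length without modifying the design.** Under robust stability, the length is asymptotically at most $(1+\varepsilon)W_T$ (Theorem 2). We verify the conditions along arbitrary sequences of gaps for UCB and Thompson sampling. At ties under Thompson sampling, the length is still $O_P(W_T)$.
3. **The scope of simulation with optimism.** It is valid for Thompson sampling, but inefficient at ties (Theorem 3). Under general designs its type I error can be arbitrarily close to one, and no choice of subexponentially many simulators repairs it (Theorem 4).

## 2 Related Work

**Inference after adaptive sampling.** Wald inference is justified by *stability*, which means that $N_a/n_a\to1$ in probability for deterministic $n_a\to\infty$ (Lai and Wei, 1982). UCB is stable (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024). For Thompson sampling on a fixed instance, Fan and Glynn (2022) study the counts of suboptimal arms. Han (2026) characterizes which arms are stable and obtains asymptotic inference at ties. Other approaches modify the algorithm (Yan and Zhong, 2026; Halder et al., 2026), or reweight the data under lower bounds on the sampling probabilities (Hadad et al., 2021; Zhang et al., 2021). The resulting coverage is asymptotic and requires conditions on the design.

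**Time-uniform inference.** Confidence sequences (Howard et al., 2021) allow every design, but spread their error probability over many sample sizes. Restricting the range of sizes reduces this cost (Mathis and Waudby-Smith, 2026). In a bandit experiment, however, the relevant size lies anywhere between $\log T$ and $T$, depending on unknown gaps. We learn it from the same experiment. Choosing a sample size from pilot data goes back to Stein (1945). In our setting the analyst has no control over sampling, and the amount of pilot data is itself chosen adaptively.

**Simulation-based inference.** The closest work is Cho et al. (2025). Our method differs in *(i) the role of simulation*, which selects a sample size and not a critical value; *(ii) the guarantee*, which is finite-sample and covers all designs; and *(iii) the computation*, which needs no test inversion. Maximizing a simulated p-value over a nuisance confidence set (Berger and Boos, 1994) is also valid, but needs a correct simulator and a global search. Praharaj et al. (2026) estimate a policy's value by running it in a fitted Gaussian surrogate, and obtain regularity from the reward likelihood, with no smoothness condition on the policy. These two devices also appear in Algorithm 1 and Proposition 1.

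## 3 Forecast Intervals

Fix an integer $r\ge2$. The rewards in positions $r,2r,3r,\dots$ of an arm's stream form its *pilot stream*. The remaining rewards, in order, form its *analysis stream*. After the experiment we have seen $\lfloor N_a/r\rfloor$ pilot rewards and $N_a^\circ=N_a-\lfloor N_a/r\rfloor$ analysis rewards.

A *base interval* $I(k,\beta)$ is computed from the first $k_a\ge1$ analysis rewards of each target arm. We require that it cover $\theta$ with probability at least $1-\beta$ for every **deterministic** $k$ and $\beta$.

The following algorithm predicts the pull counts. It decides for itself how much pilot data to read and never consults the observed counts.

> **Algorithm 1: Forecast with integer stretch $C$**
>
> 1. Set $m_a=1$ for all arms, and set $B=\lceil8(K+1)^2\log T\rceil$.
> 2. Let $\nu_a$ be the mean of the first $m_a$ pilot rewards of arm $a$.
> 3. Run the design $B$ times independently with $\mathcal N(\nu_a,1)$ rewards. Halt a run and label it $a$ as soon as it requests pull number $Cm_a+1$ of an arm $a$. Label it $0$ if it completes $T$ rounds.
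> 4. Take a most frequent label. If it is an arm $a$, double $m_a$ and return to Step 2. If it is $0$, output for each arm the median $q_a$ of its pull count among the runs labelled $0$.

The value $m_a$ is doubled only when $Cm_a<T$, so there are at most $K\lceil\log_2T\rceil+1$ passes. A forecast is *available* if it reads only pilot rewards that were actually observed.

Let $q^{(i)}$ be the forecast with stretch $C_i=4r^22^i$, for $1\le i\le\lceil\log_2T\rceil$. Add the trivial forecast $q^{(0)}=(1,\dots,1)$, which is always available. For $j\in\mathbb Z^{\mathcal S}$ put
$$
k_a^{(i,j)}=\Big\lfloor(1-1/r)^2\,2^{j_a}q_a^{(i)}\Big\rfloor,\qquad
w_{i,j}=\Big(1-\frac1r\Big)\mathbf 1\{i=1,\,j=0\}+\frac{p(i)}r\prod_{a\in\mathcal S}p(j_a),
$$
where $p(x)=1/(3(1+|x|)^2)$. The weights sum to at most one.

Call the *candidate* $I(k^{(i,j)},\alpha w_{i,j})$ available if $q^{(i)}$ is available and $1\le k_a^{(i,j)}\le N_a^\circ$ for all target arms. The **forecast interval** $\mathrm{CI}$ is the shortest available candidate, or $\mathbb R$ if there is none.

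### 3.1 Finite-Sample Validity under Arbitrary Designs

**Theorem 1 (Coverage).** *For every design, every $T\ge2$, and all reward distributions for which the base interval is valid,*
$$\mathbb P(\theta\in\mathrm{CI})\ge1-\alpha .$$
*This remains true if the design run in Algorithm 1 differs from the one that collected the data.*

Availability may depend on the analysis rewards in an arbitrary way. The *value* of a forecast does not depend on them, and this is all that the proof uses. See Appendix A.1.

### 3.2 Length of the Interval

We begin with the requirement on the base interval.

**Assumption 1 (Efficient base interval).** For every fixed $\beta\in(0,1)$ and every deterministic sequence $k$ with $\min_ak_a\to\infty$,
$$\frac{|I(k,\beta)|}{2z_{1-\beta/2}\,s(k)}\to1\quad\text{in probability}.$$

This holds for the $z$-interval for a Gaussian contrast with known variances, and for Student's interval for a Gaussian mean. For the mean of a fixed nondegenerate distribution on $[0,1]$, Romano and Wolf (2000) construct finite-sample valid intervals with this property.

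Next we describe the estimation errors that the design must tolerate. Let $\mathcal R_T$ be a nonempty deterministic set of positive *reference scales*, of bounded cardinality. Put
$$
\ell(j)=\log\Big(e+\min_{n\in\mathcal R_T}|\log(j/n)|\Big).
$$
The set $\mathcal R_T$ appears only in the analysis. A *$c$-perturbed simulator* has independent rewards
$$
X_{a,j}\sim\mathcal N\big(\mu_a+d_a\mathbf 1\{j\le M_a\},\,1\big),\qquad M_a\in\{1,\dots,T\},\quad |d_a|\le c\sqrt{\ell(M_a)/M_a}.
$$
Its bias is of the size allowed by the law of the iterated logarithm. Let $\mathcal Q_T(c)$ consist of the true environment and all $c$-perturbed simulators.

**Assumption 2 (Predictable orders of magnitude).** There are reference scales and deterministic $n_a=n_{a,T}\to\infty$ such that, for every arm $a$ and every $c$,
$$
\sup_{Q\in\mathcal Q_T(c)}Q(N_a>2n_a)\to0,\qquad
\lim_{D\to\infty}\limsup_T\sup_{Q\in\mathcal Q_T(c)}Q(N_a<n_a/D)=0 .
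$$

This assumption allows $N_a/n_a$ to remain random. We call arm $a$ *robustly stable* if, in addition,
$$\sup_{Q\in\mathcal Q_T(c)}Q\big(|N_a/n_a-1|>\delta\big)\to0\qquad\text{for all }c,\delta>0.$$

**Theorem 2 (Length).** *Under Assumptions 1 and 2:*

*(a) For every $r$, $|\mathrm{CI}|/W_T=O_P(1)$.*

*(b) If all arms are robustly stable, then $|\mathrm{CI}|\le(\kappa_r+o_P(1))W_T$, where*
$$
\kappa_r=\frac{z_{1-(1-1/r)\alpha/2}}{(1-1/r)\,z_{1-\alpha/2}}=1+O(1/r).
$$

*(c) If the target arms are robustly stable, then for every $\varepsilon>0$,*
$$\lim_{r\to\infty}\limsup_T\mathbb P\big(|\mathrm{CI}|>(1+\varepsilon)W_T\big)=0 .$$

For example, $\kappa_{20}\approx1.06$ at $\alpha=0.05$. The proof is in Appendix A.2. It also shows that, with the $z$-interval as base, the length is $O(\sqrt{\log\log T})\,W_T$ under every design that pulls the target arms.

### 3.3 Designs That Satisfy Assumption 2

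Although Assumption 2 refers to perturbed environments, it can be checked in the true environment alone. The design may be discontinuous and may depend on the entire history.

**Proposition 1 (Black-Box Criterion).** *Let the rewards be Gaussian with unit variance, and let $n_a\to\infty$. Suppose that for all arms and all $\delta,p>0$,*
$$\mathbb P\big(|N_a/n_a-1|>\delta\big)=o\big((\log T)^{-p}\big).$$
*Then Assumption 2 holds and all arms are robustly stable.*

We treat the two running examples directly, for sub-Gaussian rewards. Let $\Delta_a=\max_b\mu_b-\mu_a$. After passing to a subsequence, each $T\Delta_a^2$ converges in $[0,\infty]$. Call arm $a$ *separated* if the limit is infinite, and *leading* otherwise.

**Proposition 2 (Thompson Sampling and UCB).** *Along every such sequence, Thompson sampling satisfies Assumption 2 with*
$$
n_a=\frac{2\log(T\Delta_a^2)}{\Delta_a^2}\ \text{ for separated arms},\qquad n_a=T\ \text{ for leading arms}.
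$$
*Every separated arm is robustly stable. So is the leading arm, if there is only one. UCB satisfies Assumption 2 with all arms robustly stable.*

Both propositions are proved in Appendix A.3. Since the means may vary with $T$, we obtain a uniform conclusion.

**Corollary 1 (Uniformity over Gaps).** *Take unit-variance Gaussian rewards, the $z$-interval as base, and a bounded set $\mathcal M$ of mean vectors. Under Thompson sampling,*
$$
\lim_{R\to\infty}\limsup_T\sup_{\mu\in\mathcal M}\mathbb P_\mu\big(|\mathrm{CI}|>R\,W_T\big)=0 .
$$
*Moreover, $|\mathrm{CI}|\le(\kappa_r+o_P(1))W_T$ whenever $\sqrt T$ times the gap between the two largest means tends to infinity. Under UCB this last bound holds along every sequence in $\mathcal M$.*

## 4 Simulation with Optimism

We now return to the test of Section 1.1. Proposition 2 applies to the fitted environment as well as the true one, and this decides the case of Thompson sampling.

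**Theorem 3 (Optimism under Thompson Sampling).** *Run Thompson sampling on fixed sub-Gaussian reward distributions.*

*(a) If arm 1 is suboptimal or uniquely optimal, the type I error of simulation with optimism tends to $\alpha$.*

*(b) If arm 1 is tied for best, the type I error tends to $0$. The Lebesgue measure of the resulting confidence set for $\mu_1$, divided by $W_T$, tends to infinity in probability.*

At ties, forecast intervals are therefore shorter by an unbounded factor. The proof is in Appendix A.4.

For general designs, we consider a broad class of possible repairs. Take unit-variance Gaussian rewards and the null hypothesis $\mu_1=0$. A *calibration rule with budget $J\ge1$* first sees the real trajectory. Then, $J$ times, it chooses means for arms $2,\dots,K$ and observes one fresh run under the null with these means. Its choices may be random and adaptive, but it has no other access to the design. It rejects when $\hat\mu_1$ lies outside the convex hull of the central intervals of the $J$ simulators. Optimistic, pessimistic and randomized plug-in rules belong to this class, as does taking the worst case over a grid.

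**Theorem 4 (Failure of Calibration).**

*(a) For every $\gamma\in(0,1)$ there is a three-armed design, with all pull counts tending to infinity and $\mathcal N(0,1)$ rewards, under which the type I error of simulation with optimism has lower limit at least $1-\gamma$.*

*(b) For $K\ge3$, every calibration rule with budget $J$ satisfies*
$$
\liminf_T\ \sup_{\text{design},\ \mu:\,\mu_1=0}\mathbb P(\text{reject})\ \ge\ 1-\frac{6J}{\alpha}\,e^{-(K-2)/288}.
$$

The design in (a) is an ordinary futility rule. The design in (b) recognizes when it is being simulated. It uses a distance check of the kind found in lower bounds for sample amplification (Axelrod et al., 2020). See Appendix A.5.

## 5 Discussion

When simulation supplies a critical value, simulator error can cost coverage. When it supplies a sample size from separate data, simulator error can cost only length. The same argument gives coverage for any parameter with a fixed-sample confidence set, such as a quantile.

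Our length guarantees are asymptotic with $K$ fixed, and convergence may be slow for arms pulled only $O(\log T)$ times. We have not optimized the constant at ties. We also do not know whether ordinary stability suffices for some interval to combine the Wald length with validity under all designs.

## Appendix A: Theory Results

### A.1 Proof of Theorem 1: Coverage

Define every forecast by running Algorithm 1 on the infinite pilot streams. Define every candidate with positive sample sizes on the infinite analysis streams. These definitions agree with the computed quantities whenever those are available.

Condition on the pilot streams and the simulation randomness. All vectors $k^{(i,j)}$ are now deterministic, and the analysis streams keep their original law. The conditional probability that some candidate misses $\theta$ is therefore at most $\sum_{i,j}\alpha w_{i,j}\le\alpha$. The reported interval is either a candidate or $\mathbb R$. ∎

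### A.2 Proof of Theorem 2: Length

Since $\ell\ge1$ and $\ell$ is 1-Lipschitz as a function of $\log j$,
$$
\ell(j)/j\ \text{ is nonincreasing},\qquad j\ell(j)\ \text{ is nondecreasing}.\tag{1}
$$

**Lemma 1 (Envelope).** *Let $S_j$ be the partial sums of i.i.d. centered sub-Gaussian variables with variance proxy $\tau^2$. Then*
$$\mathbb P\big(\exists j\ge1:\ |S_j|>c\tau\sqrt{j\ell(j)}\big)\le|\mathcal R_T|\,h(c),$$
*where $h$ is a universal function with $h(c)\to0$ as $c\to\infty$.*

*Proof.* Fix $n\in\mathcal R_T$ and $i\in\mathbb Z$. On the block $ne^i\le j<ne^{i+1}$ we have $e+|\log(j/n)|\ge y_i:=e+(|i|-1)_+$. The sub-Gaussian maximal inequality gives
$$
\mathbb P\Big(\max_{j\le ne^{i+1}}|S_j|>c\tau\sqrt{ne^i\log y_i}\Big)\le2y_i^{-c^2/(2e)} .
$$
A violation at $j$ implies one of these events, with $n$ the reference scale that attains the minimum in $\ell(j)$. Sum over $n$ and $i$. ∎

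**Lemma 2 (Accuracy of the Forecast).** *Under Assumption 2, fix $C$ and $\beta>0$. There is $D$ such that, with probability at least $1-\beta-o(1)$, Algorithm 1 ends with*
$$
m_a\le\max(1,4n_a/C),\qquad n_a/D\le q_a\le2n_a\qquad\text{for all }a .
$$
*For robustly stable arms, $q_a/n_a\to1$ in probability.*

*Proof.* By Lemma 1, there is $c_0$ such that, with probability at least $1-\beta$, every pilot mean based on $m$ rewards is within $c_0\sqrt{\ell(m)/m}$ of its expectation. Condition on pilot streams with this property.

Consider one pass, given the earlier passes. Put $M_a=\min(Cm_a,T)$ and $d_a=\nu_a-\mu_a$. By (1),
$$
d_a^2\le c_0^2\,\frac{\ell(m_a)}{m_a}\le c_0^2C^2\,\frac{\ell(Cm_a)}{Cm_a}\le c_0^2C^2\,\frac{\ell(M_a)}{M_a}.
$$
A run uses at most $M_a$ rewards of arm $a$ before it ends. It can therefore be extended to a full run under a $c_0C$-perturbed simulator.

Fix $\delta>0$. Call a full run *good* if $n_a/D\le N_a\le2n_a$ for all arms, and $|N_a/n_a-1|\le\delta$ for all robustly stable arms. By Assumption 2, we can choose $D$ so that, for large $T$, a run is bad with probability at most $1/(4(K+1))$.

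By Hoeffding's inequality, fewer than $B/(2(K+1))$ runs of the pass are bad, except with probability at most $1/T$. A union bound over the passes costs $o(1)$. The winning label has at least $B/(K+1)$ runs, so more than half of these are good.

If the winning label is an arm $a$, a good run with this label gives $Cm_a<2n_a$. The doubled value of $m_a$ is thus below $4n_a/C$. If the winning label is $0$, each median $q_a$ obeys the bounds that define a good run. Since $\beta$ and $\delta$ were arbitrary, the last claim follows as well. ∎

*Proof of Theorem 2.* Forecast $i$ is available if $rm_a\le N_a$ for all arms. By Lemma 2, up to an event of vanishing probability this holds whenever
$$
N_a\ge\max\big(r,\ n_a/(r2^i)\big)\qquad\text{for all }a.\tag{2}
$$
For fixed $i\ge1$ and $j$, the vector $k^{(i,j)}$ is independent of the analysis streams, and its coordinates tend to infinity in probability. Assumption 1 holds along every deterministic sequence, so conditioning on $k^{(i,j)}$ gives
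$$
|I(k^{(i,j)},\alpha w_{i,j})|=(1+o_P(1))\,2z_{1-\alpha w_{i,j}/2}\,s(k^{(i,j)}).\tag{3}
$$

**Part (a).** Given $\beta>0$, Assumption 2 provides a fixed $i$ for which (2) has probability at least $1-\beta$ for large $T$. For each target arm, let $j_a$ be the largest integer with $k_a^{(i,j)}\le N_a^\circ$. Then
$$
\frac{N_a^\circ+1}2\le(1-1/r)^22^{j_a}q_a^{(i)}<N_a^\circ+1 .\tag{4}
$$
Hence $k_a^{(i,j)}\ge N_a^\circ/2\ge N_a/4$, and $s(k^{(i,j)})\le2s(N)$.

By Assumption 2 and Lemma 2, $\log(N_a/q_a^{(i)})=O_P(1)$. By (4), the vector $j$ therefore lies in a fixed finite set with probability at least $1-\beta$ for large $T$. Applying (3) to each member of that set proves (a).

Inequality (4) also applies to $q^{(0)}$, where it gives $0\le j_a=O(\log T)$. In that case $z_{1-\alpha w_{0,j}/2}=O(\sqrt{\log\log T})$, which proves the remark after the theorem.

**Parts (b) and (c).** For robustly stable target arms, $k_a^{(1,0)}/N_a\to(1-1/r)^2$ in probability, while $N_a^\circ\ge(1-1/r)N_a$. Up to an event of vanishing probability, candidate $(1,0)$ is therefore available whenever (2) holds with $i=1$. Since $w_{1,0}\ge1-1/r$, equation (3) bounds its length by $(\kappa_r+o_P(1))W_T$.

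If all arms are robustly stable, the probability of (2) tends to one, which proves (b). In general, Assumption 2 makes its limiting failure probability tend to zero as $r\to\infty$. Since $\kappa_r\to1$, this proves (c). ∎

### A.3 Proofs of Propositions 1 and 2 and Corollary 1

**Proof of Proposition 1.** Take $\mathcal R_T=\{1\}$, and let $Q$ be a $c$-perturbed simulator. The design's randomness has the same law under $Q$ and $\mathbb P$, so the likelihood ratio involves only the Gaussian rewards. Its second moment under $\mathbb P$ is
$$\exp\Big(\sum_aM_ad_a^2\Big)\le(e+\log T)^{c^2K}.$$
By Cauchy–Schwarz, $Q(E)\le\mathbb P(E)^{1/2}(e+\log T)^{c^2K/2}$ for every event $E$. Apply this to $E=\{|N_a/n_a-1|>\delta\}$. ∎

**Proof of Proposition 2.** Call a reward array *$c$-regular* if its running means satisfy
$$|\bar X_{a,j}-\mu_a|\le c\sqrt{\ell(j)/j}\qquad\text{for all $a$ and all } j\le T.$$
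Under a $c'$-perturbed simulator, $\bar X_{a,j}$ has bias $d_a\min(1,M_a/j)$. By (1), this is at most $c'\sqrt{\ell(j)/j}$ in absolute value. Lemma 1 then shows that the array is $c$-regular with probability tending to one as $c\to\infty$, uniformly over $T$ and $\mathcal Q_T(c')$.

It suffices, therefore, to prove the count bounds uniformly over deterministic $c$-regular arrays, for each fixed $c$. Both designs are invariant under a common shift of the rewards, so we take $\max_a\mu_a=0$. Below, $A$ denotes constants that do not depend on $T$ or the array.

*Two counting bounds for Thompson sampling.* Let $\mathcal R_T$ consist of $T$ and the values $\Delta_a^{-2}$ for separated arms. Consider rounds $t>K$. Let $G_t$ be the largest draw in round $t$, and let $N_a(t)$ be the count before that round. Put $\bar\Phi=1-\Phi$ and $\psi=\Phi/\bar\Phi$. For every level $u$,
$$
\mathbb E\,\#\{t:G_t\le u,\ N_a(t)=j\}\le\psi\big(\sqrt j\,(u-\bar X_{a,j})\big).\tag{5}
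$$
This is the comparison of Agrawal and Goyal (2013). At count $j$, the draw of arm $a$ exceeds $u$ with a fixed probability $p$. Let $\rho$ be the conditional probability that all other draws are at most $u$. Then $G_t\le u$ has conditional probability $(1-p)\rho$, while arm $a$ is pulled with conditional probability at least $p\rho$. The arm is pulled at most once at count $j$, so summing over $t$ gives (5).

Next, for every $J>0$,
$$
\mathbb E\,\#\{t:G_t>u\}\le KJ+KT\sup_{J<j\le T}\bar\Phi\big(u\sqrt j-c\sqrt{\ell(j)}\big).\tag{6}
$$
Indeed, at most $KJ$ rounds pull an arm whose count is at most $J$. In any other round with $G_t>u$, an arm with count $j>J$ has a draw above $u$, and its running mean is at most $c\sqrt{\ell(j)/j}$.

We use two elementary estimates. First, $\psi$ is increasing, $\psi(x)\le e^{-x^2/2}$ for $x\le0$, and $\psi(x)\le A_\eta e^{(1+\eta)x^2/2}$ for $x\ge0$ and $\eta>0$. Second, put $\lambda(x)=\log(e+|\log x|)$, so that $\ell(j)\le\lambda(j/n)$ for $n\in\mathcal R_T$. Since $e^{p\lambda(x)}\le A_p(x^{-1/2}+x)$,
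$$
\sum_{j\le nS}e^{p\lambda(j/n)}\le A_p'\,n\,(\sqrt S+S^2)\qquad(p,n,S>0).\tag{7}
$$

*Separated arms: upper bound.* Fix a separated arm $a$. Write $\Delta=\Delta_a$, $n=\Delta^{-2}$, $L=\log(T\Delta^2)$ and $x=j/n$. Then $L\to\infty$, $T=ne^L$ and $n_a=2Ln=o(T)$. Also $n_a\to\infty$, because $\Delta$ is bounded. Fix $\delta\in(0,1)$, and choose $\eta\in(0,1/2)$ with
$$(1-2\eta)^2(1+\delta)\ge1,\qquad(1+\eta)^4(1-\delta)\le1-\delta/2 .$$

Apply (5) to a best arm with $u=-\eta\Delta$. The argument of $\psi$ is at most $c\sqrt{\lambda(x)}-\eta\sqrt x$. Once $x$ exceeds a constant $S_0$, this is at most $-\eta\sqrt x/2$. For $x\le S_0$, the term is at most $Ae^{c^2\lambda(x)}$. By (7),
$$
\mathbb E\,\#\{t:G_t\le-\eta\Delta\}\le An+\sum_{j\ge1}e^{-\eta^2j/(8n)}=O(n).
$$
For $j\ge(1+\delta)n_a$ and large $T$, we have $c\sqrt{\lambda(x)}\le\eta\sqrt x$. At such a count, the draw of arm $a$ exceeds $-\eta\Delta$ with probability at most $e^{-(1-2\eta)^2x/2}\le e^{-L}$.

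A pull of arm $a$ requires either such a draw or $G_t\le-\eta\Delta$. The expected number of its pulls at counts $j\ge(1+\delta)n_a$ is thus at most $Te^{-L}+O(n)=o(n_a)$. By Markov's inequality, $\mathbb P(N_a>(1+2\delta)n_a)\to0$.

*Separated arms: lower bound.* Apply (6) with $u=\eta\Delta$ and $J=n_a$. Since $\eta\sqrt x-c\sqrt{\lambda(x)}\to\infty$ uniformly over $x>2L$, the expected number of rounds with $G_t>\eta\Delta$ is $o(T)$.

Now apply (5) to arm $a$ at the same level. The argument of $\psi$ is at most $(1+\eta)\sqrt x+c\sqrt{\lambda(x)}$, whose square is at most $(1+\eta)^3x+(1+1/\eta)c^2\lambda(x)$. Summing over $x\le2(1-\delta)L$ and using (7),
$$
\mathbb E\,\#\{t:G_t\le\eta\Delta,\ N_a(t)\le(1-\delta)n_a\}\le A\,e^{(1-\delta/2)L}\,nL^2=o(T).
$$
If $N_a\le(1-\delta)n_a$, all $T-K$ rounds are of one of these two kinds. By Markov's inequality, this event has vanishing probability.

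Separated arms are therefore robustly stable. They receive $o_P(T)$ pulls in total, so a unique leading arm is robustly stable with $n_a=T$.

*Leading arms.* Here $\Delta_a\le R_0/\sqrt T$ for a constant $R_0$, and $N_a\le n_a=T$ trivially. Write $x=j/T$. Given $\beta\in(0,1)$, choose $R>0$ such that $\bar\Phi(R\sqrt x-c\sqrt{\lambda(x)})\le\beta$ on $[\beta,1]$. With $u=R/\sqrt T$ and $J=\beta T$, the bound (6) is at most $2K\beta T$.

In (5) for arm $a$, the argument of $\psi$ is at most $R+R_0+c\sqrt{\lambda(x)}$. For $D\ge1$, (7) bounds the sum over $j\le T/D$ by $A_\beta T/\sqrt D$. The same use of Markov's inequality gives
$$
\limsup_T\mathbb P(N_a<T/D)\le2K\beta+A_\beta/\sqrt D .
$$
Let $D\to\infty$ and then $\beta\to0$. This completes the proof for Thompson sampling.

*UCB.* We use the balance equation of Khamaru and Zhang (2024), with $\mathcal R_T=\{1\}$. Choose $g>0$ so that the numbers $n_a=2\log T/(g+\Delta_a)^2$ sum to $T$. A best arm $*$ has $n_*\ge T/K$, so $g\to0$ and every $n_a\to\infty$. On a regular array, the index of arm $a$ at count $j$ lies between the two values
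$$-\Delta_a+(1\pm\eta_T)(g+\Delta_a)\sqrt{n_a/j},$$
where $\eta_T\to0$. Fix $\delta\in(0,1)$. The following statements hold for large $T$, with a constant $\kappa=\kappa(\delta)\in(0,1)$.

Suppose an arm $a$ is pulled at a count of at least $(1+\delta)n_a$. Its index, and hence every index in that round, is at most $(1-\kappa)g$. It follows that $N_b\ge(1-\eta_T)^2n_b$ for all $b$, and that $N_*\ge(1-\eta_T)^2n_*/(1-\kappa)^2$. The counts then sum to more than $T$, a contradiction.

Suppose instead that $N_a\le(1-\delta)n_a$. The index of arm $a$ is then always at least $(1+\kappa)g$. Considering the last pull of each arm gives $N_b-1\le(1+\eta_T)^2n_b$ for all $b$, and $N_*-1\le(1+\eta_T)^2n_*/(1+\kappa)^2$. The counts then sum to less than $T$, again a contradiction. ∎

**Proof of Corollary 1.** If the first claim failed, there would be $T_m\to\infty$, $R_m\to\infty$ and $\mu^{(m)}\in\mathcal M$ with $\mathbb P(|\mathrm{CI}|>R_mW_{T_m})$ bounded away from zero. Pass to a subsequence on which every $T\Delta_a^2$ converges in $[0,\infty]$. Proposition 2 and Theorem 2(a) then give a contradiction. The remaining claims follow from Theorem 2(b) by the same subsequence argument. ∎

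### A.4 Proof of Theorem 3: Optimism under Thompson Sampling

We use Anscombe's argument. If $N_1/n\to1$ in probability and $n\to\infty$, Kolmogorov's maximal inequality allows the centered sum at $N_1$ to be replaced by the sum at $\lfloor n\rfloor$. Thus
$$
\sqrt n\,(\hat\mu_1-\mu_1)/\sigma_1\Rightarrow\mathcal N(0,1).\tag{8}
$$
This holds both for a fixed reward distribution and for any sequence of Gaussian ones.

By Proposition 2, all real counts tend to infinity in probability. The sample means and variances are therefore consistent, and the bonuses vanish. We may pass to subsequences on which the convergences in probability of the fitted parameters hold almost surely. Given the data, the simulators then form a deterministic sequence with bounded means and variances, to which Proposition 2 and (8) apply.

**Part (a).** If arm 1 is uniquely optimal, then $N_1/T\to1$ in reality and in simulation. If it is suboptimal, its simulated gap tends to $\Delta_1$, so in both cases $N_1$ is asymptotic to $2\log T/\Delta_1^2$. Write $n$ for the common normalization. By (8), the central interval has endpoints $\mu_1\pm(z_{1-\alpha/2}+o_P(1))\sigma_1/\sqrt n$. Applying (8) to the real data shows that the rejection probability tends to $\alpha$.

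**Part (b).** Let $a\ne1$ be another optimal arm. By Proposition 2, $T/N_1$ and $T/N_a$ are $O_P(1)$. Lemma 1 with reference scale $T$ then shows that $\hat\mu_1-\mu_1$ and $\hat\mu_a-\mu_a$ are $O_P(T^{-1/2})$.

Fix $h\in\mathbb R$ and test $\theta=\mu_1+h/\sqrt T$. The simulated gap $\tilde\Delta$ of arm 1 satisfies
$$\sqrt T\,\tilde\Delta\ge\sqrt{N_a}\,b(N_a)-O_P(1)\to\infty\quad\text{in probability}.$$
So arm 1 is separated in the simulation, with normalization $\tilde n=2\log(T\tilde\Delta^2)/\tilde\Delta^2=o_P(T)$. The central interval has endpoints $\theta\pm(z_{1-\alpha/2}+o_P(1))\sigma_1/\sqrt{\tilde n}$, and it contains $\hat\mu_1$ with probability tending to one.

Taking $h=0$ gives the claim about type I error. For each $R$, Fubini's theorem and dominated convergence show that the expected measure of the rejected values $h\in[-R,R]$ tends to zero. Hence $\sqrt T$ times the measure of the confidence set tends to infinity in probability, whereas $W_T=O_P(T^{-1/2})$. ∎

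### A.5 Proof of Theorem 4: Failure of Calibration

Both designs begin by pulling every arm $m=\lfloor\sqrt T\rfloor$ times.

**Part (a).** If the first-stage mean of arm 2 exceeds $z_{1-\gamma}/\sqrt m$, the design alternates between arms 1 and 2 in the remaining rounds. Otherwise it abandons the comparison and pulls only arm 3.

In reality the comparison is abandoned with probability $1-\gamma$, independently of the rewards of arm 1. Condition on this event. The simulated mean of arm 2, multiplied by $\sqrt m$, equals $\sqrt m\,b(m)+O_P(1)$ and tends to infinity. The sample variances tend to one.

Simulated runs therefore continue the comparison with probability tending to one, and the endpoints of the central interval are $O_P(T^{-1/2})$. The real statistic has law $\mathcal N(0,1/m)$ with $m=o(T)$, so it falls outside this interval with probability tending to one.

**Part (b).** Let $d=K-2$. For $u\in\mathbb R^d$, the design $\pi_u$ computes the vector $Y$ of first-stage means of arms $3,\dots,K$. It *passes* if
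$$m\|Y-u\|^2\le5d/4 .$$
After a pass, it gives all remaining rounds to arm 2. Otherwise it gives them to arm 1, which then has $T'=T-(K-1)m$ pulls.

Draw $u\sim\mathcal N(0,I_d/m)$, and use the design $\pi_u$ with true means $(0,0,u)$. It suffices to bound the rejection probability averaged over $u$. We use the standard fact that, for $0<x<1$, each of $\mathbb P(\chi_d^2\ge(1+x)d)$ and $\mathbb P(\chi_d^2\le(1-x)d)$ is at most $e^{-dx^2/8}$. Put $\zeta=e^{-d/288}$.

Consider an ideal interaction in which the real run always behaves as after a pass, and every simulated run behaves as after a failure. In this interaction, the rule learns about $u$ only through the real vector $Y$. Its posterior for $u$ is always $\mathcal N(Y/2,I_d/(2m))$.

Let $Y'$ be the first-stage vector of the next simulated run. Given the rule's view and its choice of means, $Y'-u$ is Gaussian with covariance $3I_d/(2m)$. A noncentral chi-square variable stochastically dominates a central one, so
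$$
\mathbb P\big(m\|Y'-u\|^2\le5d/4\big)\le\mathbb P(\chi_d^2\le5d/6)\le\zeta .\tag{9}
$$
The real run fails the check with probability $\mathbb P(\chi^2_d>5d/4)\le\zeta$. When driven by the same randomness, the actual and ideal interactions thus differ with probability at most $(J+1)\zeta$.

In the ideal interaction, let $p_i$ be the probability that the $i$-th simulator passes, given $u$ and its means. By (9), $\mathbb E\,p_i\le\zeta$. By Markov's inequality, all $p_i$ are below $\alpha/4$, except with probability at most $4J\zeta/\alpha$.

The check does not involve arm 1. Under the $i$-th simulator, the sample mean of arm 1 therefore has law
$$(1-p_i)\,\mathcal N(0,1/T')+p_i\,\mathcal N(0,1/m).$$
If $p_i<\alpha/4$, its central interval lies within $\pm z_{1-\alpha/4}/\sqrt{T'}$. The real statistic in the ideal interaction has law $\mathcal N(0,1/m)$, so it lies in this range with probability $O(\sqrt{m/T'})=o(1)$.

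The average rejection probability is consequently at least
$$1-\big(J+1+4J/\alpha\big)\zeta-o(1)\ \ge\ 1-\frac{6J}{\alpha}\,\zeta-o(1).\qquad∎$$
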